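# Matrix-Kernel Continuation for Linearly Constrained Global Optimization: A Quasi-Polynomial Approximation Ratio for Exponential Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral transformation methods average the objective function against a kernel and then gradually remove the averaging. We show that such a method with matrix-valued kernels has a worst-case global guarantee under an arbitrary number of linear constraints. The objective is an exponential polynomial $f$ represented by commuting rational $m\times m$ matrices, for instance a sum of $m$ exponentials with coefficients of either sign. The feasible set is a full-dimensional rational polytope in $\mathbb R^n$ that contains the origin and is given by $r$ inequalities. If $d$ bounds the variation of the exponents over the polytope, the method finds a feasible point at which $|f|$ is within a factor $16\,m^{O(\log(m+n+r+d))}$ of its maximum. It is deterministic and runs in time polynomial in $d$ and the input length. For a negative objective, this approximates the global minimum. Additional box-constrained variables may enter through commuting piecewise affine factors. Unless P = NP, the ratio cannot be lowered to $m^{1-\varepsilon}$, and no comparable ratio is possible for general decomposable functions on polytopes.

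**Keywords:** global optimization, linear constraints, continuation, integral transformation, exponential polynomials, semidefinite programming

## 1 Introduction

This paper gives a worst-case guarantee for the minimization problem

$$\begin{array}{ll}\min & f(x,w)\\ \text{s.t.} & x\in\Omega,\quad w\in H,\end{array}\tag{P}$$

where $\Omega\subset\mathbb R^n$ is a polytope given by $r$ inequalities and $H\subset\mathbb R^p$ is a box. The objective function has the form

$$f(x,w)=u^\top e^{B(x)}C(w)\,v,\qquad B(x)=\sum_{j=1}^n x_jB_j,\qquad C(w)=\prod_{j=1}^pC_j(w_j),\tag{1}$$

where all matrices are of size $m\times m$ and commute. The case of main interest is $p=0$, in which $f$ is an *exponential polynomial*. Examples include:

- sums $\sum_{i=1}^m c_ie^{\alpha_i^\top x}$ with coefficients of either sign, that is, signomials in logarithmic variables (diagonal matrices);
- trigonometric sums with $m/2$ frequencies (rotation blocks);
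- sums $\sum_{i=1}^s P_i(\alpha_i^\top x)$ with univariate polynomials $P_i$ of degree $k$, for which $m=s(k+1)$ (nilpotent blocks).

For diagonal matrices and general $p$, formula (1) is the *decomposable* function $\sum_ic_ie^{\alpha_i^\top x}\prod_jf_{i,j}(w_j)$, a sum of products of univariate functions.

Continuation via the Gaussian transform is a classical way to avoid poor local minima (see e.g. [18]). Pulkkinen, Mäkelä and Karmitsa [21] developed it for decomposable functions of constant sign on a box. They showed that the transform itself provides a barrier, and that limits of its stationary points are KKT points. They left open the conditions under which an integral transformation method reaches a global minimum, and they suggested an extension to linear constraints. The later guarantees in [12, 17] depend on properties of the smoothed functions that a general instance of (P) need not have.

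The difficulty of (P) lies in cancellation. If all coefficients of an exponential sum have the same sign, then $m$ linear programs locate $\max|f|$ within a factor $m$ (compare [6]). With mixed signs, the terms can be exponentially larger than their sum, even when the sum is negative throughout.

Approximation schemes on polytopes are known for polynomials in fixed dimension [8] and for certain functions of a fixed number of linear forms [16]. For polynomials of fixed degree, polynomial-time methods achieve a power of $n$ whose exponent grows linearly with the degree [13]. There are also convergent hierarchies for signomials and low-rank polynomials [2, 19], and local methods for decomposable functions on grids [23]. To our knowledge, all earlier guarantees for the three examples above are exponential, in the ratio or in the running time, in the dimension, the degree or the number of terms.

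Our main result, Theorem 3.1, avoids all three exponential dependences. Suppose that the data are rational, that $\Omega$ is full-dimensional and contains the origin, and that the $C_j$ are piecewise affine. Let $d$ bound the moduli of the eigenvalues of $B(x-x')$ for $x,x'\in\Omega$. In time polynomial in $d$ and the input length, we find a feasible point with

$$|f(\hat x,\hat w)|\ \ge\ \frac{\max|f|}{16\,m^{L}},\qquad L=O\big(\log(m+n+p+r+d)\big).$$

In the third example, the ratio is $(sk)^{O(\log(sk+n+r))}$ for $sk\ge2$, in place of $n^{O(k)}$.

The method replaces scalar kernels by products of matrix-valued kernels. Maximizing the transform over all such kernels is a semidefinite program, and the linear constraints enter it as a barrier on the kernels. The continuation halves the number of matrix factors until an ordinary measure remains. One halving loses at most a factor $m$ in total, however many factors are merged, and it preserves the barrier exactly.

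Several ingredients have earlier sources:

- Without the barrier, the maximal transform is the Haagerup tensor norm (see e.g. [20], and [10] for related semidefinite programs). The dual program is a chain of quadratic Lyapunov inequalities, as in [1].
- Matrix relaxations of boxes and other convex sets appear in [4, 7].
- The barrier weights are pessimistic estimators in the sense of Raghavan [22].
- Repeated reduction by Carathéodory's theorem is used in cubature [15], and halving the length of a matrix product is used in identity testing [9].

The remainder is arranged as follows. Section 2 defines the transform and proves the halving inequality and the barrier property. Section 3 proves the global guarantee and the lower bounds. Section 4 discusses limitations and open questions. The technical lemmata are proved in Appendix A.

## 2 Continuation with Matrix Kernels

In this section, we first describe the transform and the continuation step on a product of finite sets. We then show how a polytope is represented in this setting.

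### 2.1 Continuation via Merging and Pruning

The Gaussian transform of a decomposable function is computable because its kernel is a product of univariate kernels. We keep the product structure but allow the factors to be matrices.

**Definition 2.1.** A *block* is a nonempty finite set $Y$ of symbols with positive weight functions $\pi_0\equiv1,\pi_1,\dots,\pi_r$. A *kernel* on $Y$ is a family of real matrices $K(y)=U(y)^\top V(y)$ of a common size such that

$$\sum_{y\in Y}U(y)^\top U(y)\preceq I,\qquad \sum_{y\in Y}\pi_l(y)V(y)^\top V(y)\preceq I,\quad l=0,\dots,r.\tag{2}$$

A *chain* on a sequence of blocks $\mathcal Y=(Y_1,\dots,Y_N)$ consists of kernels $K_t$ on $Y_t$ whose product $K_N(y_N)\cdots K_1(y_1)$ is defined and is a scalar. For $F:Y_1\times\dots\times Y_N\to\mathbb R$, the *transform* and the *maximal transform* are

$$\langle F\rangle_K=\sum_yF(y)\,K_N(y_N)\cdots K_1(y_1),\qquad \|F\|_{\mathcal Y}=\sup_K|\langle F\rangle_K|.$$

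We consider functions given in the form

$$F(y)=u^\top D_N(y_N)\cdots D_1(y_1)\,v\tag{3}$$

with $m\times m$ matrices $D_t(y)$. Every function on the product has this form for some $m$. For $\delta\ge0$, we associate with (3) the semidefinite program

$$\begin{array}{ll}\max & u^\top R_Nu\\ \text{s.t.} & Z_t(y)\succeq0,\qquad \sum_{y\in Y_t}\pi_l(y)Z_t(y)\preceq R_{t-1}+\delta I\quad\text{for all }t,l,\end{array}\tag{S$_\delta$}$$

where $R_0=vv^\top$ and $R_t=\sum_yD_t(y)Z_t(y)D_t(y)^\top$. The Lagrangian dual of (S$_0$) is

$$\begin{array}{ll}\inf & v^\top P_0v\\ \text{s.t.} & \Lambda_{t,l}\succeq0,\qquad \sum_{l=0}^r\pi_l(y)\Lambda_{t,l}\succeq D_t(y)^\top P_tD_t(y)\quad\text{for all }t,y,\end{array}\tag{D}$$

where $P_N=uu^\top$ and $P_{t-1}=\sum_l\Lambda_{t,l}$.

**Lemma 2.1.** *The optimal values of* (S$_0$) *and* (D) *equal $\|F\|_{\mathcal Y}^2$, and the former is attained. If $\beta\ge1$ bounds the spectral norms of all $D_t(y)$, then the optimal value $\sigma_\delta$ of* (S$_\delta$) *satisfies*

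$$\|F\|_{\mathcal Y}\le\sqrt{\sigma_\delta}\le\|F\|_{\mathcal Y}+\|u\|N\beta^N\sqrt{m\delta}.$$

In particular, $\|\cdot\|_{\mathcal Y}$ is finite. It is a norm, because a small multiple of a point mass is a kernel.

The continuation alternates two operations. The first is *merging*. For even $N$, let $\mathcal Y^+$ consist of the $N/2$ blocks $Y_{2t-1}\times Y_{2t}$ with weights $\pi_l(y,y')=\pi_l(y)\pi_l(y')$. On $\mathcal Y^+$, the function $F$ again has the form (3), with the matrices $D_{2t}(y')D_{2t-1}(y)$.

**Theorem 2.1.** *If $N$ is even and the $m\times m$ matrices in* (3) *commute, then*

$$\|F\|_{\mathcal Y}\le m\,\|F\|_{\mathcal Y^+}.$$

*Proof.* Let $\mathcal O=(Y_1,Y_3,\dots)$ and $\mathcal E=(Y_2,Y_4,\dots)$. In this proof, $y$ collects the symbols of $\mathcal O$ and $y'$ those of $\mathcal E$. We first show that

$$\|g(y)h(y')\|_{\mathcal Y}\le\|g\|_{\mathcal O}\,\|h\|_{\mathcal E}\tag{4}$$

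for all functions $g$ and $h$.

Represent $g$ in the form (3) by some $(\xi,G_t,\zeta)$, and let $(\Lambda_{t,l},P_t)$ be feasible for its program (D). Use primed letters for $h$. Then $gh$ is represented on $\mathcal Y$ by the vectors $\xi\otimes\xi'$ and $\zeta\otimes\zeta'$, with the matrices $G_t\otimes I$ at position $2t-1$ and $I\otimes G'_t$ at position $2t$.

As multipliers for $gh$, choose $\Lambda_{t,l}\otimes P'_{t-1}$ at position $2t-1$ and $P_t\otimes\Lambda'_{t,l}$ at position $2t$. Their sums over $l$ are $P_{t-1}\otimes P'_{t-1}$ and $P_t\otimes P'_{t-1}$. Each constraint of (D) for $gh$ is therefore a constraint for $g$ or $h$, tensored with a positive semidefinite matrix. The objective value is $(\zeta^\top P_0\zeta)(\zeta'^\top P'_0\zeta')$. Taking infima and using Lemma 2.1 gives (4).

By commutativity, $F(y,y')$ is the inner product of a vector in $\mathbb R^m$ depending on $y$ and a vector depending on $y'$. Hence the functions $F(\cdot,y')$ span a space $\mathcal G$ of dimension at most $m$. We equip $\mathcal G$ with the norm $\|\cdot\|_{\mathcal O}$. By Auerbach's lemma, it has a basis of unit vectors $g_i$ whose coordinate functionals $\varphi_i$ also have norm one. Thus

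$$F(y,y')=\sum_ig_i(y)h_i(y'),\qquad h_i(y')=\varphi_i\big(F(\cdot,y')\big),\tag{5}$$

with at most $m$ terms.

Let $K$ and $K'$ be chains on $\mathcal O$ and $\mathcal E$. The Kronecker products $K_t\otimes K'_t$ form a chain $K\otimes K'$ on $\mathcal Y^+$. Indeed, the weights multiply, so each sum in (2) is a Kronecker product of two matrices between $0$ and $I$.

Now fix $K'$ and put $F_{K'}(y)=\langle F(y,\cdot)\rangle_{K'}$. This function belongs to $\mathcal G$, and

$$|\langle h_i\rangle_{K'}|=|\varphi_i(F_{K'})|\le\|F_{K'}\|_{\mathcal O}=\sup_K|\langle F\rangle_{K\otimes K'}|\le\|F\|_{\mathcal Y^+}.$$

Therefore $\|h_i\|_{\mathcal E}\le\|F\|_{\mathcal Y^+}$. The claim follows from (4), (5) and the triangle inequality. $\square$

Merging squares the size of the blocks. The second operation, *pruning*, reduces them again at negligible cost.

**Lemma 2.2.** *Let the weights and the data in* (3) *be rational, and let $\eta>0$ be rational. In time polynomial in their encoding length, one can find nonempty subsets $Y'_t\subset Y_t$, each with at most $(r+2)m^2$ symbols, such that the restriction of $F$ satisfies*

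$$\|F\|_{\mathcal Y'}\ge\|F\|_{\mathcal Y}-\eta.$$

### 2.2 The Barrier Property

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a rational polytope with nonempty interior, given by $r$ nontrivial inequalities. Necessarily $r\ge2$. We represent its points as expected averages of $N$ steps from a fixed finite set.

Following Lenstra [14, Section 2], one can find in polynomial time affinely independent vertices $s_0,\dots,s_n$ of $\Omega$ with respect to which every point of $\Omega$ has barycentric coordinates in $[-2,2]$. To do so, one uses linear programming to exchange a vertex whenever this more than doubles the volume of the simplex. Let $c$ be the centroid of these vertices, and put

$$\Delta=\{c+(2n+3)(s_i-c)\mid i=0,\dots,n\},\qquad M=(n+1)(2n+3).$$

For $x\in\Omega$, the point $c+(x-c)/(2n+3)$ has nonnegative barycentric coordinates. Hence $\Omega\subset\operatorname{conv}\Delta$.

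Since $c$ is an interior point, the constraints can be written as $\gamma_l(x)\le1$, where $\gamma_l$ is affine and $\gamma_l(c)=0$. We put

$$\gamma(x)=\max\{1,\gamma_1(x),\dots,\gamma_r(x)\}.$$

The numbers $\gamma_l(s_0),\dots,\gamma_l(s_n)$ are at most one and sum to zero, so they lie in $[-n,1]$. It follows that $|\gamma_l(z)-1|\le M$ for all $z\in\Delta$.

For parameters $\theta\ge1$ and $N\ge4\theta^2M^2$, we give $\Delta$ the weights

$$\pi_l(z)=1+\frac\theta N\big(\gamma_l(z)-1\big)\in\left[\tfrac12,\tfrac32\right],\qquad l=1,\dots,r.\tag{6}$$

For a sequence $\mathbf z=(z_1,\dots,z_N)$, we write $\bar z=\frac1N\sum_tz_t$. The next result shows that these weights admit every feasible point and penalize infeasible averages exponentially.

**Theorem 2.2.** *Let $\theta\ge1$ and $N\ge4\theta^2M^2$.*

(a) *Every $x\in\Omega$ is the mean of a probability distribution $\lambda$ on $\Delta$, and $\lambda$ is a scalar kernel.*

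(b) *If $\mu\ge0$ on $\Delta^N$ satisfies $\sum_{\mathbf z}\mu(\mathbf z)\prod_t\pi_l(z_t)\le1$ for $l=0,\dots,r$, then*

$$\sum_{\mathbf z}\mu(\mathbf z)\,e^{\theta(\gamma(\bar z)-1)}\le2r.$$

*Proof.* (a) The distribution exists because $\Omega\subset\operatorname{conv}\Delta$. With $U=V=\sqrt\lambda$, condition (2) holds, since

$$\sum_z\lambda(z)\pi_l(z)=1+\frac\theta N\big(\gamma_l(x)-1\big)\le1.$$

(b) We have $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, and $\theta^2M^2/N\le\frac14$. Therefore

$$\prod_t\pi_l(z_t)\ge\exp\!\big(\theta(\gamma_l(\bar z)-1)-\tfrac14\big),\qquad l=1,\dots,r.$$

Consequently, $e^{\theta(\gamma(\bar z)-1)}\le1+e^{1/4}\sum_{l=1}^r\prod_t\pi_l(z_t)$. Summing against $\mu$ gives the bound $1+e^{1/4}r\le2r$. $\square$

The chain formed by $N$ copies of $\lambda$ averages over a random walk, and so is a discrete counterpart of a Gaussian kernel centered at $x$. The maximal transform dominates all of these transforms, for all $x\in\Omega$, and is computed by a single convex program.

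## 3 Global Analysis

We now state the assumptions on problem (P) formally. They are in force in Subsection 3.1.

**Assumption 3.1.** *The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded polytope with nonempty interior, given by $r$ nontrivial rational inequalities, and $0\in\Omega$.*

**Assumption 3.2.** *The objective has the form* (1) *with $p\ge0$ and rational $u,v,B_j$. Each $C_j$ is continuous and piecewise affine on the $j$th side of $H$. It is given by its rational values on a finite rational set $X_j$ that contains the breakpoints and the endpoints. All matrices $B_j$ and $C_j(w_j)$ commute with each other.*

**Assumption 3.3.** *An integer $d\ge1$ is given such that all eigenvalues of $B(x-x')$ have modulus at most $d$ for all $x,x'\in\Omega$.*

The condition $0\in\Omega$ says that the vectors $u$ and $v$ describe $f$ at a feasible point. For nilpotent $B_j$, as in the polynomial example of Section 1, a rational translation achieves this, and one may take $d=1$.

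### 3.1 Approximation of the Global Optimum

Because of cancellation, all errors must be measured against $\max|f|$, and not against the size of the data. This is made possible by the following inequality of Markov type (see e.g. [5] for related inequalities). Put

$$T=256\,m^5d.$$

**Lemma 3.1.** *Let $A$ be a real $m\times m$ matrix whose eigenvalues have modulus at most $d$, and let $h(t)=\xi^\top e^{tA}\zeta$ with $\xi,\zeta\in\mathbb R^m$. Then*

$$\max_{[0,1]}|h'|\le T\max_{[0,1]}|h|.$$

Let $\mathcal V$ be the space of functions $\xi^\top e^{B(x)}C(w)v$, $\xi\in\mathbb R^m$, on $\mathbb R^n\times H$. It contains $f$. Its elements are analytic in $x$, so $\|g\|_\infty=\max_{\Omega\times H}|g|$ is a norm on $\mathcal V$.

The derivative $\partial_z$ with respect to $x$ in the direction $z$ maps $\mathcal V$ into itself by inserting the factor $B(z)$. These operators commute, and $e^{\partial_z}$ is translation by $z$. Their operator norms below are taken with respect to $\|\cdot\|_\infty$.

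**Lemma 3.2.** (a) *For $x',x''\in\Omega$, we have $\|\partial_{x'-x''}\|\le2T$.*

(b) *For $x\in\mathbb R^n$, the set*

$$\mathcal S(x)=\Big\{c+\frac{i}{T\gamma(x)}(x-c)\ \Big|\ i=0,\dots,T\Big\}$$

*lies in $\Omega$. For all $g\in\mathcal V$ and $w\in H$,*

$$|g(x,w)|\le2e^{T(\gamma(x)-1)}\max_{x'\in\mathcal S(x)}|g(x',w)|.$$

*Proof.* (a) At a point $x\in\Omega$, write $x'-x''=(x'-x)-(x''-x)$. Apply Lemma 3.1 on the segments from $x$ to $x'$ and from $x$ to $x''$.

(b) The points $c+t(x-c)/\gamma(x)$, $0\le t\le1$, lie in $\Omega$ by the definition of $\gamma$. Let $h(t)$ be the value of $g(\cdot,w)$ along this line, and let $h^*=\max_{[0,1]}|h|$. Lemma 3.1 also applies to the derivatives of $h$, so $|h^{(k)}|\le T^kh^*$ on $[0,1]$. The Taylor series at $t=1$ gives

$$|g(x,w)|=|h(\gamma(x))|\le e^{T(\gamma(x)-1)}h^*.$$

Every $t\in[0,1]$ is within $1/(2T)$ of some $i/T$. Hence $h^*\le\max_i|h(i/T)|+h^*/2$, which completes the proof. $\square$

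We can now specify the method. Put

$$q=\lceil\log_2(2r)\rceil\ge2,\qquad\theta=2qT,$$

and let $N=2^L$ be the least power of two with $N\ge\max\{p,4\theta^2M^2\}$. Then $N$ is polynomial in $J=m+n+p+r+d$, and $L=O(\log J)$. Let

$$\varepsilon=\frac{m^{-L}}{144},\qquad E(s)=\sum_{i=0}^{\tau}\frac{s^i}{i!},$$

where $\tau$ is the least integer with $2N2^{-\tau}\le\varepsilon$.

For $p<t\le N$, let $X_t$ be a single point and $C_t=I$. The initial blocks are $Y_t=\Delta\times X_t$, with the weights (6) and the matrices

$$D_t(z,w_t)=E\big(B(z)/N\big)\,C_t(w_t).$$

These matrices are rational and commute. Let $F$ be the corresponding function (3), and let $\mathcal Y_0=(Y_1,\dots,Y_N)$. A full sequence $y=((z_t,w_t))_{t\le N}$ determines an average $\bar z$ and a point $w=(w_1,\dots,w_p)\in H$. Finally, let $Q$ be the product of all denominators in $u$, $v$ and the $D_t(y)$, and put

$$\eta=\frac{2^{-N}m^{-L}}{2LQ},\qquad \hat f(x,w)=u^\top E\big(B(x)/N\big)^NC(w)\,v.$$

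**Algorithm 3.1.**

1. Construct $\mathcal Y_0$ and the matrices $D_t$.
2. For $s=0,\dots,L-1$, prune $\mathcal Y_s$ by Lemma 2.2 with tolerance $\eta$, and merge the result to obtain $\mathcal Y_{s+1}$.
3. Each symbol of the single block $\mathcal Y_L$ is a full sequence. For each of them, list the candidates $(x,w)$ with $x\in\mathcal S(\bar z)$.
4. Return a candidate $(\hat x,\hat w)$ that maximizes $|\hat f|$.

**Lemma 3.3.** (a) *For every full sequence $y$, there is $f_y\in\mathcal V$ such that $F(y)=f_y(\bar z,w)$ and $\|f_y-f\|_\infty\le\varepsilon\|f\|_\infty$.*

(b) *We have $|\hat f-f|\le\varepsilon\|f\|_\infty$ on $\Omega\times H$.*

(c) *We have $\|F\|_{\mathcal Y_0}\ge\frac12\|f\|_\infty$.*

*Proof.* The points $0$, $c$ and $s_i$ lie in $\Omega$. By Lemma 3.2(a), for every $z\in\Delta\cup\Omega$ the operator $A_z=\partial_z/N$ satisfies

$$\|A_z\|\le\kappa:=2TM/N\le\tfrac12.$$

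Therefore

$$\|E(A_z)e^{-A_z}-I\|\le e^{1/2}\sum_{i>\tau}\frac{2^{-i}}{i!}\le2^{-\tau}.$$

A product of $N$ such operators differs from $I$ by at most $(1+2^{-\tau})^N-1\le2N2^{-\tau}\le\varepsilon$.

Put $f_y=\prod_t\big(E(A_{z_t})e^{-A_{z_t}}\big)f$. Then

$$F(y)=\Big(\prod_tE(A_{z_t})f\Big)(0,w)=\big(e^{\partial_{\bar z}}f_y\big)(0,w)=f_y(\bar z,w),$$

which proves (a). The same computation with $z_1=\dots=z_N=x$ proves (b).

For (c), let $(x^*,w^*)$ maximize $|f|$. Between breakpoints, $|f|$ is convex in each $w_j$, so we may take $w_j^*\in X_j$. Let $\lambda$ be the distribution with mean $x^*$ from Theorem 2.2(a). On $Y_t$, use the product of $\lambda$ and the point mass at $w_t^*$, where $w^*_t$ is the only point of $X_t$ for $t>p$. This gives a scalar chain $K$ with

$$\langle F\rangle_K=(G^Nf)(0,w^*),\qquad G=\sum_{z\in\Delta}\lambda(z)E(A_z).$$

The terms of order zero and one in $G$ and in $e^{A_{x^*}}$ agree. Hence $\|G-e^{A_{x^*}}\|\le2\kappa^2$, and so $\|Ge^{-A_{x^*}}-I\|\le4\kappa^2$. Moreover,

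$$4N\kappa^2=16T^2M^2/N\le q^{-2}\le\tfrac14.$$

Thus $g=(Ge^{-A_{x^*}})^Nf$ satisfies $\|g-f\|_\infty\le(e^{1/4}-1)\|f\|_\infty\le\frac12\|f\|_\infty$. Since $\langle F\rangle_K=g(x^*,w^*)$, claim (c) follows. $\square$

**Theorem 3.1.** *Assume 3.1–3.3. Algorithm 3.1 is deterministic and runs in time polynomial in $d$ and the input length. It returns a point $(\hat x,\hat w)\in\Omega\times H$ such that*

$$|f(\hat x,\hat w)|\ge\frac1{16\,m^L}\max_{\Omega\times H}|f|,\qquad L=O\big(\log(m+n+p+r+d)\big).$$

*Proof.* After each merge, a block has at most $(r+2)^2m^4$ symbols. Every matrix and weight that occurs is a product of at most $N$ initial ones, and so has polynomial encoding length. The same holds for $\eta$. The bound on the running time now follows from Lemma 2.2. All candidates are feasible by Lemma 3.2(b).

For the ratio, we may assume that $\|f\|_\infty>0$. Put $\nu_s=\|F\|_{\mathcal Y_s}$. By Lemma 3.3(c), $\nu_0>0$. Thus $F(y)\ne0$ for some $y$, and then $|F(y)|\ge1/Q$. Half of a point mass is a kernel on each initial block, so $\nu_0\ge2^{-N}/Q$. In particular, $L\eta\le\frac12m^{-L}\nu_0$.

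Lemma 2.2 and Theorem 2.1 give $\nu_{s+1}\ge(\nu_s-\eta)/m$. Therefore

$$\nu_L\ge m^{-L}\nu_0-L\eta\ge\tfrac12m^{-L}\nu_0\ge\tfrac14m^{-L}\|f\|_\infty.\tag{7}$$

Consider (S$_0$) for the single block $\mathcal Y_L$. The constraint for $l=0$ forces $Z(y)=\mu(y)vv^\top$ with $\mu\ge0$. By Lemma 2.1, there is thus a measure $\mu$ on this block with

$$\sum_y\mu(y)F(y)^2=\nu_L^2,\qquad\sum_y\mu(y)\prod_t\pi_l(z_t)\le1,\quad l=0,\dots,r.$$

Apply Theorem 2.2(b) to the marginal of $\mu$ on $\Delta^N$. Since $\theta=2qT$ and $\mu$ has total mass at most one, Hölder's inequality gives

$$\sum_y\mu(y)\,e^{2T(\gamma(\bar z)-1)}\le(2r)^{1/q}\le2.$$

Comparing this sum with $\sum_y\mu(y)F(y)^2$, we find a symbol $y$ of $\mathcal Y_L$ such that

$$|F(y)|\ge\frac{\nu_L}{\sqrt2}\,e^{T(\gamma(\bar z)-1)}.$$

Now apply Lemma 3.2(b) to the function $f_y$ of Lemma 3.3(a). The exponential factors cancel, and by (7) some candidate $(x,w)$ satisfies

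$$|f_y(x,w)|\ge\frac{\nu_L}{2\sqrt2}\ge\frac{m^{-L}}{12}\|f\|_\infty.$$

Replacing $f_y$ by $f$ costs at most $\varepsilon\|f\|_\infty$. Selecting by $\hat f$ in step 4 costs at most $2\varepsilon\|f\|_\infty$, by Lemma 3.3(b). Hence

$$|f(\hat x,\hat w)|\ge\Big(\frac{m^{-L}}{12}-3\varepsilon\Big)\|f\|_\infty=\frac{m^{-L}}{16}\|f\|_\infty.\qquad\square$$

We next state the consequences for minimization. Parts (a) and (c) use the negativity assumption of [21]. Part (c) applies the standard device of taking powers (see e.g. [3]). Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega\times H$.

**Corollary 3.1.** *Assume 3.1–3.3.*

(a) *If $f<0$ on $\Omega\times H$, then $f(\hat x,\hat w)\le f_{\min}/(16m^L)$.*

(b) *Without a sign assumption, one can find in time polynomial in $d$ and the input length a feasible point with*

$$f_{\max}-f(x,w)\ge\frac{f_{\max}-f_{\min}}{32\,(m+1)^{O(\log J)}}.$$

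(c) *If $f<0$ on $\Omega\times H$, then for each $k\ge2$ one can find, in time polynomial in $d$, $(k+1)^m$ and the input length, a feasible point with*

$$\frac{f(x^k,w^k)-f_{\min}}{|f_{\min}|}=O\!\left(\frac{m\log k\,(m\log k+\log J)}{k}\right).$$

*In particular, every cluster point of this sequence is a global minimizer of* (P).

*Proof.* Part (a) is immediate.

For (b), fix $w^0\in\prod_jX_j$. The function $f-f(0,w^0)$ has the form (1) with size $m+1$, and its norm is at least $(f_{\max}-f_{\min})/2$. Apply Theorem 3.1 to it, and keep the better of the output and $(0,w^0)$. By Lemma 3.3(b), the value computed in step 4 has the correct sign, so it tells which point is better.

For (c), represent $f^k$ on the symmetric tensors of order $k$ over $\mathbb R^m$. This space has dimension $m_k\le(k+1)^m$, and the eigenvalue bound becomes $kd$. Replace the tensor powers of the $C_j$ by their piecewise affine interpolants on $X_j$. This changes neither the maximum modulus nor the values at the candidates. Theorem 3.1 then gives

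$$|f(x^k,w^k)|\ge\big(16\,m_k^{L_k}\big)^{-1/k}\,|f_{\min}|,\qquad L_k=O(m\log k+\log J).$$

The estimate follows from $1-e^{-s}\le s$. $\square$

### 3.2 Limits of Approximation

Finally, we show that the ratio must grow with $m$, and that the linearly constrained variables cannot be given arbitrary factors. Both reductions use independent sets, as does [6].

**Theorem 3.2.** *Assume that* P $\ne$ NP.

(a) *For every fixed $\epsilon>0$, no algorithm with the running time of Theorem 3.1 always finds a feasible point at which $|f|$ is within a factor $m^{1-\epsilon}$ of its maximum. This holds even for $p=0$ and $f<0$.*

(b) *For every fixed integer $k\ge1$, no polynomial-time algorithm achieves the factor $2^{n^k}$ for the functions $f(x)=-\prod_j\phi(x_j)$, with $\phi$ positive and piecewise affine, on polytopes satisfying Assumption 3.1.*

*Proof.* For a graph with $n\ge2$ vertices and independence number $\alpha$, let

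$$\Omega=\{x\in[0,1]^n\mid x_i+x_j\le1\text{ for every edge }ij\}.$$

This polytope satisfies Assumption 3.1 and contains the indicator vectors of all independent sets. For $x\in\Omega$, the set $I(x)=\{i\mid x_i>\frac12\}$ is independent.

(a) Take $d=2\lceil\ln n\rceil$ and $f(x)=-\sum_ie^{dx_i}$, so that $m=n$. Then $\max|f|\ge\alpha e^d$, while

$$e^{-d}|f(x)|\le|I(x)|+ne^{-d/2}\le|I(x)|+1.$$

A point with ratio $\rho$ thus yields an independent set of size $\max\{1,|I(x)|\}\ge\alpha/(2\rho)$. Approximating $\alpha$ within $n^{1-\epsilon/2}$ is NP-hard [25], which proves (a).

(b) Let $\Gamma=2^{n^k}+1$. Let $\phi$ equal one on $[0,\frac12]$ and increase affinely to $\phi(1)=\Gamma$. Then $|f(x)|\le\Gamma^{|I(x)|}$ and $\max|f|=\Gamma^\alpha$. Any point with ratio below $\Gamma$ gives a maximum independent set. $\square$

## 4 Conclusions and Future Research

We have given an integral transformation method with a global guarantee for exponential polynomials on polytopes. Under Assumptions 3.1–3.3, it needs no condition on local minima or on cancellation between terms. The matrix kernels make every transformed problem convex. Their barrier survives the continuation, which needs only logarithmically many stages.

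The result has clear limits. It does not concern the path of minimizers of the scalar Gaussian transform. Its running time is a polynomial of high degree, and we make no claim of practical efficiency. For polynomials of fixed degree, including the quartic objectives of distance geometry, earlier ratios such as those of [13] are better. Convergence to the exact global minimum in Corollary 3.1(c) costs time exponential in $m$.

The main open question is the gap between $m^{1-\epsilon}$ and $m^{O(\log J)}$. It would also be useful to make the running time polynomial in $\log d$, and to treat convex sets given only by a separation oracle. The present pruning step needs an explicit list of the constraints.

## A Technical lemmata

This appendix contains the proofs of the duality, pruning and Markov lemmata.

**Proof of Lemma 2.1.** Program (D) is strictly feasible: for $t=N,\dots,1$ in turn, take all $\Lambda_{t,l}$ to be sufficiently large multiples of $I$. It is also bounded below by zero. By strong duality under strict feasibility (see e.g. [24]), its value equals $\sigma_0$, and (S$_0$) attains this value. Clearly $\sigma_0\le\sigma_\delta$. It remains to compare these values with the maximal transform.

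Let $K=U^\top V$ be a kernel on $Y_t$, and let $W$ be a matrix with $m$ columns and a compatible number of rows. Put

$$\Phi_K(W)=\sum_yK(y)WD_t(y)^\top,\qquad Z(y)=W^\top V(y)^\top V(y)W.$$

By (2), the matrix obtained by stacking the $U(y)$ is a contraction. Together with the conditions on $V$, this gives

$$\Phi_K(W)^\top\Phi_K(W)\preceq\sum_yD_t(y)Z(y)D_t(y)^\top,\qquad\sum_y\pi_l(y)Z(y)\preceq W^\top W.\tag{8}$$

Taking traces with $l=0$ shows that

$$\|\Phi_K(W)\|_{\mathrm F}\le\beta\|W\|_{\mathrm F},\tag{9}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

For a chain $K$, put $W_0=v^\top$ and $W_t=\Phi_{K_t}(W_{t-1})$, so that $W_Nu=\langle F\rangle_K$. For any feasible point of (D), inequalities (8) with $W=W_{t-1}$ give

$$\operatorname{tr}(P_tW_t^\top W_t)\le\sum_y\sum_l\pi_l(y)\operatorname{tr}\big(\Lambda_{t,l}Z(y)\big)\le\operatorname{tr}(P_{t-1}W_{t-1}^\top W_{t-1}).$$

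Iterating, we get $\langle F\rangle_K^2\le v^\top P_0v$. Hence $\|F\|_{\mathcal Y}^2\le\sigma_0$.

Conversely, let $(Z_t(y))$ be feasible for (S$_\delta$), where $\delta\ge0$. Put $S_0=v^\top$, and let $S_t$ be obtained by stacking the matrices $Z_t(y)^{1/2}D_t(y)^\top$, $y\in Y_t$. Then $S_t^\top S_t=R_t$. Define

$$\tilde S_{t-1}=\begin{pmatrix}S_{t-1}\\ \sqrt\delta\,I\end{pmatrix},\qquad\tilde V_t(y)=Z_t(y)^{1/2}\tilde S_{t-1}^{\dagger},$$

where $\dagger$ denotes the pseudoinverse.

The constraints of (S$_\delta$) read $\sum_y\pi_l(y)Z_t(y)\preceq\tilde S_{t-1}^\top\tilde S_{t-1}$. They imply that $\tilde V_t$ satisfies (2). The constraint for $l=0$ also gives $\ker\tilde S_{t-1}\subset\ker Z_t(y)$, and hence $\tilde V_t(y)\tilde S_{t-1}=Z_t(y)^{1/2}$.

Let $U_t(y)^\top$ embed $\mathbb R^m$ as the block of rows indexed by $y$. Then $\tilde K_t=U_t^\top\tilde V_t$ is a kernel, and $\Phi_{\tilde K_t}(\tilde S_{t-1})=S_t$.

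Deleting the last $m$ columns of $\tilde K_t$ leaves a kernel $K_t$. Define $W_t$ from these kernels as above. Then $W_t$ is the image under $\Phi_{\tilde K_t}$ of $W_{t-1}$ padded with $m$ zero rows. By (9),

$$\|S_t-W_t\|_{\mathrm F}\le\beta\big(\|S_{t-1}-W_{t-1}\|_{\mathrm F}+\sqrt{m\delta}\big).$$

Since $S_0=W_0$, it follows that

$$\sqrt{u^\top R_Nu}=\|S_Nu\|\le\|W_Nu\|+\|u\|N\beta^N\sqrt{m\delta}.$$

Multiplying $K_N$ on the left by a suitable unit row vector produces a chain whose transform is $\|W_Nu\|$. This proves the upper bound on $\sqrt{\sigma_\delta}$. For $\delta=0$, it gives $\sigma_0=\|F\|_{\mathcal Y}^2$. $\square$

**Proof of Lemma 2.2.** We first show that $\|F\|_{\mathcal Y}$ can be computed within any additive error $\eta'>0$ in time polynomial in the encoding length of the data and of $\eta'$.

Choose a rational $\delta>0$ of polynomial length for which the error term in Lemma 2.1 is at most $\eta'/2$. The feasible set of (S$_\delta$) has three properties.

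- It lies in a ball whose radius has polynomial encoding length, because
$$\sum_y\operatorname{tr}Z_t(y)\le\operatorname{tr}R_{t-1}+m\delta,\qquad\operatorname{tr}R_t\le\beta^2\sum_y\operatorname{tr}Z_t(y).$$
- It contains every family with $0\preceq Z_t(y)\preceq\delta'I$, where $\delta'=\delta/\max_{t,l}\sum_{y\in Y_t}\pi_l(y)$. Hence it contains a ball of radius $\delta'/2$ with a known center.
- Membership of a rational point can be tested in polynomial time.

For a convex body with these properties, the ellipsoid method approximates the maximum of a linear function in time polynomial in the data and the number of digits required [11, Section 4.3]. Taking a square root gives the desired approximation of $\|F\|_{\mathcal Y}$.

Next, suppose that $|Y_t|>(r+2)m^2$, and take an optimal solution of (S$_0$). The tuples

$$\big(\pi_0(y)Z_t(y),\dots,\pi_r(y)Z_t(y),\ D_t(y)Z_t(y)D_t(y)^\top\big),\qquad y\in Y_t,$$

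lie in a space of dimension at most $(r+2)m^2$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $(r+2)m^2$ of them.

Rescale the $Z_t(y)$ by the coefficients of this combination. This preserves $R_t$ and every constraint sum, so the solution remains optimal. It now vanishes on at least one symbol of $Y_t$. Deleting a symbol amounts to imposing $Z_t(y)=0$. Hence some symbol can be deleted without changing the maximal transform.

To prune, evaluate every single deletion from $Y_t$ within the error $\eta'$, and make the deletion with the largest computed value. This loses at most $2\eta'$. Repeat until all blocks have the required size. With $\eta'=\eta/(2\sum_t|Y_t|)$, computed for the original blocks, the total loss is at most $\eta$. The number of evaluations is polynomial. $\square$

**Proof of Lemma 3.1.** In this proof, $\|\cdot\|$ is the maximum norm on $[0,1]$. First suppose that the eigenvalues of $A$ have modulus at most $1/(16m^3)$. Put

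$$b=\frac1{8m^2},\qquad h_k=h^{(k)}(0)=\xi^\top A^k\zeta,\qquad a=\max_{k<m}|h_k|.$$

The $j$th elementary symmetric function of the eigenvalues has modulus at most $(m/(16m^3))^j=(b/2)^j$. By the Cayley–Hamilton theorem,

$$|h_k|\le\sum_{j=1}^m(b/2)^j|h_{k-j}|,\qquad k\ge m.$$

The bound $|h_k|\le b^{k-m+1}a$ holds for $k<m$ because $b\le1$. By induction, it holds for all $k$.

Let $P$ be the Taylor polynomial of $h$ of degree $2m-2$ at zero. Since $|h_k|\le b^ma$ for $k\ge2m-1$, we have

$$\|h-P\|\le e\,b^ma,\qquad\|h'-P'\|\le e\,b^ma.$$

Markov's inequality [5] states that $\|S'\|\le2k^2\|S\|$ for every polynomial $S$ of degree at most $k$. Applying it repeatedly to $P$ gives

$$\|P'\|\le8(m-1)^2\|P\|,\qquad a\le(8m^2)^{m-1}\|P\|=b^{1-m}\|P\|.$$

Both remainders are therefore at most $eb\|P\|\le\frac12\|P\|$. Hence $\|P\|\le2\|h\|$, and

$$\|h'\|\le\big(8(m-1)^2+\tfrac12\big)\|P\|\le16m^2\|h\|.$$

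In the general case, divide $[0,1]$ into $16m^3d$ equal intervals and rescale each of them to $[0,1]$. The rescaled functions have the same form as $h$, with the matrix $A/(16m^3d)$. The special case then gives $\|h'\|\le16m^2\cdot16m^3d\,\|h\|=T\|h\|$. $\square$
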